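\documentclass[notitlepage]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tX}{\widetilde{X}}

\begin{document}
\title{Bounding the overtones of the Quantum Information Bottleneck landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how rough the training landscape of a quantum neural network can be when its loss is the quantum information bottleneck (QIB) objective. The output state of a network contains finitely many frequencies in its parameters, but the entropy of that state generally contains infinitely many. We prove that if a density matrix is a trigonometric polynomial of degree $n$, then the Fourier coefficient of its von Neumann entropy at frequency $\kappa n>n$ has modulus at most $1/(\kappa^3-\kappa)$. This bound involves neither the dimension nor the smallest eigenvalue, and it is attained at every integer $\kappa\ge2$. We draw three consequences for QIB training, none of which needs a spectral assumption. Values of accuracy $\eta$ determine a derivative to accuracy $\Theta(\sqrt\eta)$. Gradient descent reaches an approximately stationary point in polynomially many steps. Finally, for Pauli rotations a small variance $\mathcal V$ of the objective forces the mean squared derivative to be $O(\mathcal V^{3/5})$, and the exponent $3/5$ is optimal.
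\end{abstract}
\maketitle

\section{Introduction}

The information bottleneck~\cite{tishby} scores a channel by how much it keeps about a label and how little it keeps about its input. Its quantum version was developed in~\cite{grimsmo,salek,datta}. \c{C}atl\i{} and Wiebe~\cite{cw} proposed it as a loss for quantum neural networks and gave algorithms for its value and gradient. The cost of their algorithms grows with $1/\lambda$, where $\lambda$ is the smallest nonzero eigenvalue of the states involved. Their guarantee for training also assumes that polynomially many gradient steps suffice. A global optimum is too much to ask for in general: the classical problem is NP-hard~\cite{bruno}, and the quantum optimum need not be attained in any finite dimension~\cite{wolff}. The local shape of the landscape is therefore what matters.

When the loss is an expectation value, this shape is governed by one fact: the loss is a trigonometric polynomial of low degree in each parameter. That fact gives the parameter-shift rules~\cite{mitarai,wierichs}, the smoothness needed for gradient descent, and the equivalence between barren plateaus and concentration of the loss~\cite{arrasmith}. It fails for the QIB objective. The logarithm creates arbitrarily high frequencies, and the second derivative can diverge where an eigenvalue vanishes.

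Reference~\cite{cw} handles the logarithm with a Fourier series in the density operator, whose length grows with $1/\lambda$. We ask instead about the Fourier series in the network parameters. \emph{How much amplitude can the objective have at frequencies that the state itself does not contain?} We call these components overtones. A large system has small eigenvalues on many scales, each of which can produce a sharp feature, so it is not evident that any useful bound exists.

We find that the overtones obey a universal law. If $\rho(\theta)$ is a density matrix whose entries are trigonometric polynomials of degree at most $n$, then
\begin{equation}\label{eq:intro}
\left|\frac1{2\pi}\int_0^{2\pi}S(\rho(\theta))\,e^{-ik\theta}\,d\theta\right|\le\frac{n^3}{k(k^2-n^2)}\qquad(k>n).
\end{equation}
Equality is attained by diagonal matrices whenever $k$ is a multiple of $n$. The entropy is also within $O(n^3/N^3)$, in mean, of a trigonometric polynomial of degree $N\ge 2n$. We extend \eqref{eq:intro} to generators with arbitrary real spectra and apply it to training.

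Earlier bounds on the variation of entropy that avoid spectral assumptions include continuity bounds~\cite{winter} and the small incremental entangling theorem~\cite{bravyi,vanacoleyen}. These control values and first derivatives, and they contain the logarithm of a dimension. The analysis of nonlinear losses in~\cite{thanasilp} treats the logarithm by bounding the probabilities away from zero. The closest earlier work is Hein\"avaara's theorem~\cite{heinavaara} that the Schatten norms on a real two-dimensional space of matrices can be reproduced by scalar functions. The case $n=1$ of \eqref{eq:intro} can also be derived from that theorem, and the blocking step in Lemma~\ref{lem:zeros} then carries it to multiples of $n$. We have not seen this consequence noted. Our proof is independent of that theorem. It bounds the complex zeros of a determinant, which also gives the remaining frequencies and the approximation in mean.

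Section~\ref{sec:setup} defines the landscape. Section~\ref{sec:overtones} proves the overtone bound, first for a single entropy and then for the QIB objective. Section~\ref{sec:gradients} derives the consequences for gradients and compares the objective with its R\'enyi approximation. Section~\ref{sec:conclusion} concludes, and the appendices contain two computations.

\section{Information Bottlenecks in Parametrized Networks}\label{sec:setup}

All systems are finite dimensional and logarithms are natural. We write $S(\rho)=-\Tr\rho\log\rho$ for every positive semidefinite matrix, normalized or not, and $h$ for the binary entropy. For a $2\pi$-periodic function we put $\hat f(k)=\frac1{2\pi}\int_0^{2\pi}f(\theta)e^{-ik\theta}d\theta$.

We use the model of~\cite{cw}. The data $X$ and the label $Y$ are in a state $\rho_{XY}$, and a reference $R$ purifies $\rho_X$. The data system factors as $X=X_0\otimes\tX$ with $\dim\tX\ge2$. The network is the channel
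\begin{equation}
\Phi_\alpha(\rho)=\Tr_{X_0}\big(U\rho U^\dagger\big),\qquad U=e^{-i\alpha_pH_p}\cdots e^{-i\alpha_1H_1},
\end{equation}
where the $H_j$ are Hermitian. Fixed unitaries may be inserted between the factors. Applying $\Phi_\alpha$ to the purification and to $\rho_{XY}$ gives states $\rho_{R\tX}$ and $\rho_{\tX Y}$.

\begin{definition}[QIB Landscape]
For $\beta\in[0,1]$ the QIB landscape is the function
$$\cL(\alpha)=\beta I(R;\tX)-(1-\beta)I(\tX;Y).$$
\end{definition}

Expanding the mutual informations gives
\begin{equation}\label{eq:three}
\cL=\beta S(\rho_R)-(1-\beta)S(\rho_Y)+(2\beta-1)S(\rho_{\tX})-\beta S(\rho_{R\tX})+(1-\beta)S(\rho_{\tX Y}).
\end{equation}
The first two terms do not depend on $\alpha$. The last three coefficients sum to zero, and their absolute values sum to $C_\beta:=2\max(\beta,1-\beta)\le2$. Both mutual informations lie in $[0,\Delta]$, where $\Delta:=2\log\dim\tX>1$, so $\cL$ takes values in an interval of length $\Delta$.

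Let $W_j$ be the difference between the largest and smallest eigenvalues of $H_j$. For a direction $v\in\mathbb R^p$ let $W(v)=\sum_j|v_j|W_j$.

\begin{lemma}\label{lem:band}
Along a line $\alpha+\tau v$, each of $\rho_{\tX}$, $\rho_{R\tX}$ and $\rho_{\tX Y}$ is a finite sum $\sum_\nu e^{i\nu\tau}\rho_\nu$ with $|\nu|\le W(v)$. The function $\cL$ is continuously differentiable on $\mathbb R^p$.
\end{lemma}
\begin{proof}
Insert the spectral decomposition of each $H_j$. Conjugation by the $j$th gate contributes frequencies equal to $v_j$ times a difference of two eigenvalues of $H_j$. This proves the first claim.

By purification each state has the form $MM^\dagger$ with $M$ smooth in $\alpha$. We have $S(MM^\dagger)=\frac12\Tr\phi\left(\begin{smallmatrix}0&M\\M^\dagger&0\end{smallmatrix}\right)$, where $\phi(x)=-x^2\log x^2$ is $C^1$. Approximating $\phi$ and $\phi'$ uniformly on compact sets by a polynomial and its derivative shows that $A\mapsto\Tr\phi(A)$ is $C^1$ on Hermitian matrices.
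\end{proof}

\section{Overtones of the QIB Objective}\label{sec:overtones}

Our bounds are expressed through the decreasing function
\begin{equation}
b(\kappa):=\frac1{\kappa^3-\kappa}\qquad(\kappa>1).
\end{equation}
Note that $b(\kappa)\le4/(3\kappa^3)$ for $\kappa\ge2$.

\subsection{Overtones of the von Neumann Entropy}

The entropy is an integral over $t>0$ of $\log\det(t+\rho)$, up to terms that have no overtones. The Fourier coefficients of such a logarithm are power sums of the zeros of the determinant. Our task is therefore to keep those zeros away from the unit circle. We first do so in degree one. For $s>0$ and $c\ge0$ let
\begin{equation}
r_s(c):=\frac{2c}{s+\sqrt{s^2+4c^2}}.
\end{equation}
This is increasing in $c$. For $c>0$ it is the solution in $(0,1)$ of $c(1/r-r)=s$. Zeros are always counted with multiplicity.

\begin{lemma}\label{lem:pencil}
Let $C$ be a square matrix with singular values $c_1\ge c_2\ge\cdots$, and let $s>0$. Let $\zeta_1,\zeta_2,\dots$ be the zeros of $\det(s+\zeta C-\zeta^{-1}C^\dagger)$ in $0<|\zeta|<1$. Then for every $q>0$,
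$$\sum_j|\zeta_j|^q\le\sum_jr_s(c_j)^q.$$
\end{lemma}
\begin{proof}
The continuous map $P\mapsto s+CP^{-1}C^\dagger$ sends the compact convex set $\{P:s\le P\le s+\|C\|^2/s\}$ into itself. By Brouwer's theorem it has a fixed point $P$. With $Z=P^{-1}C^\dagger$ we obtain
\begin{equation}\label{eq:stein}
PZ=C^\dagger,\qquad Z^\dagger PZ=P-s,\qquad s+\zeta C-\zeta^{-1}C^\dagger=(1+\zeta Z^\dagger)\,P\,(1-\zeta^{-1}Z).
\end{equation}
If $Zx=zx$ with $x\neq0$, then $(1-|z|^2)\,x^\dagger Px=s\|x\|^2$, so $|z|<1$. Hence $1+\zeta Z^\dagger$ is invertible in the unit disc, and the $\zeta_j$ are exactly the nonzero eigenvalues of $Z$.

Order the $\zeta_j$ by decreasing modulus, and fix $l$ no larger than their number. Schur triangularization gives an isometry $V$ with $ZV=VZ_l$, where $Z_l$ is $l\times l$ with eigenvalues $\zeta_1,\dots,\zeta_l$. Put $P_l=V^\dagger PV$. Compressing the first two identities of \eqref{eq:stein} gives
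\begin{equation}\label{eq:compressed}
P_lZ_l=V^\dagger C^\dagger V,\qquad Z_l^\dagger P_lZ_l=P_l-s.
\end{equation}
Let $\mu_1\ge\dots\ge\mu_l$ be the eigenvalues of $P_l$. They exceed $s$ because $Z_l$ is invertible. Put $x_j=\sqrt{\mu_j(\mu_j-s)}$, so that $r_s(x_j)=\sqrt{1-s/\mu_j}$. Taking determinants in the second identity of \eqref{eq:compressed} gives
\begin{equation}\label{eq:det}
\prod_{j\le l}|\zeta_j|=\prod_{j\le l}r_s(x_j).
\end{equation}

Next let $y_1\ge\dots\ge y_l>0$ be the singular values of $P_lZ_l$. By the first identity of \eqref{eq:compressed}, $y_j\le c_j$. By the second identity and the polar decomposition, $P_lZ_l=P_l^{1/2}Q(P_l-s)^{1/2}$ for a unitary $Q$. Horn's inequality for the singular values of a product~\cite{bhatia} now gives $\prod_{j\le i}y_j\le\prod_{j\le i}x_j$ for $i\le l$, with equality at $i=l$. That is, $(\log x_j)$ majorizes $(\log y_j)$. The function
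$$u\mapsto\log r_s(e^u)=-\operatorname{arsinh}(se^{-u}/2)$$
is concave. Together with \eqref{eq:det}, this yields
$$\prod_{j\le l}|\zeta_j|=\prod_{j\le l}r_s(x_j)\le\prod_{j\le l}r_s(y_j)\le\prod_{j\le l}r_s(c_j).$$
This holds for every $l$, so $(\log|\zeta_j|)$ is weakly majorized by $(\log r_s(c_j))$. Applying the increasing convex function $u\mapsto e^{qu}$ proves the claim.
\end{proof}

Because this lemma allows matrices of any size, we can lower the degree of a polynomial by enlarging its coefficients. We use the usual regrouping of a banded Toeplitz operator into blocks. We also use the matrix Fej\'er--Riesz theorem~\cite{rosenblum}: a positive semidefinite matrix trigonometric polynomial of degree at most $n$ equals $M(e^{i\theta})M(e^{i\theta})^\dagger$, where $M(z)=\sum_{j=0}^nM_jz^j$ has square coefficients.

\begin{lemma}\label{lem:zeros}
Let $n\ge1$, let $\rho(\theta)=\sum_{|j|\le n}\rho_je^{ij\theta}$ be positive semidefinite for all real $\theta$, and let $m=\Tr\rho_0$. For $t>0$ let $w_1(t),w_2(t),\dots$ be the zeros of $D_t(z):=\det(t+\sum_j\rho_jz^j)$ in $0<|z|<1$. Then for every $k>n$,
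$$\frac1k\int_0^\infty\sum_j|w_j(t)|^k\,dt\le m\,b(k/n).$$
\end{lemma}
\begin{proof}
The integrand is continuous in $t$, since $D_t$ has no zeros on the unit circle. Let $M$ be a Fej\'er--Riesz factor of $\rho$. Define an $n\times n$ matrix $J(u)$ by $J(u)|a\rangle=|a+1\rangle$ for $0\le a<n-1$ and $J(u)|n-1\rangle=u|0\rangle$. For $0\le j\le n$ the matrix $J(u)^j$ is affine in $u$. Hence
$$\sum_{j=0}^nM_j\otimes J(u)^j=A_0+uA_1$$
for two fixed square matrices $A_0$ and $A_1$.

When $|u|=1$, the matrix $J(u)$ is unitary and its eigenvalues are the $n$th roots of $u$. Thus $(A_0+uA_1)(A_0+uA_1)^\dagger$ is unitarily equivalent to the direct sum of $\rho(\theta)$ over the $n$ solutions of $e^{in\theta}=u$. Averaging the trace over $u$, and taking determinants, gives
\begin{equation}\label{eq:block}
\Tr A_0A_0^\dagger+\Tr A_1A_1^\dagger=nm,\qquad
\det\big(t+(A_0+uA_1)(A_0^\dagger+u^{-1}A_1^\dagger)\big)=\prod_{z^n=u}D_t(z).
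\end{equation}
Both sides of the second identity are Laurent polynomials in $u$, so it holds for all $u\ne0$. Their zeros in $0<|u|<1$ are the numbers $w_j(t)^n$.

Now take
$$C=\begin{pmatrix}0&A_1\\-A_0^\dagger&0\end{pmatrix},\qquad s=\sqrt t.$$
The singular values of $C$ satisfy $\sum_jc_j^2=nm$. A Schur complement shows that $\det(s+\zeta C-\zeta^{-1}C^\dagger)$ equals the determinant in \eqref{eq:block} at $u=\zeta^2$. Its zeros in the punctured disc are therefore the two square roots of each $w_j(t)^n$. With $\kappa=k/n$ and $q=2\kappa$, Lemma~\ref{lem:pencil} gives
\begin{equation}\label{eq:pointwise}
2\sum_j|w_j(t)|^k\le\sum_jr_{\sqrt t}(c_j)^{2\kappa}.
\end{equation}
For $c>0$ substitute $x=r_{\sqrt t}(c)^2$, so that $t=c^2(1/x-2+x)$. Then
\begin{equation}\label{eq:subst}
\int_0^\infty r_{\sqrt t}(c)^{2\kappa}\,dt=c^2\int_0^1x^\kappa(x^{-2}-1)\,dx=\frac{2c^2}{\kappa^2-1}.
\end{equation}
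Integrating \eqref{eq:pointwise} and dividing by $2k$ gives the bound $nm/(k(\kappa^2-1))=m\,b(\kappa)$.
\end{proof}

We can now prove the main result. Its second part uses a classical device of Sz.-Nagy for approximation in mean~\cite{nagy}.

\begin{theorem}\label{thm:main}
Let $\rho(\theta)$ be a positive semidefinite matrix trigonometric polynomial of degree at most $n\ge1$, of any size, with mean trace $m$. Write $S(\theta)=S(\rho(\theta))$.
\begin{enumerate}
\item For every integer $k$ with $|k|>n$, we have $|\hat S(k)|\le m\,b(|k|/n)$.
\item For every integer $N>n$ there is a trigonometric polynomial $T$ of degree less than $N$ with
$$\frac1{2\pi}\int_0^{2\pi}|S(\theta)-T(\theta)|\,d\theta\le2m\,b(N/n).$$
\item For every integer $\kappa\ge2$ there is such a family of $\kappa\times\kappa$ density matrices with $\hat S(\kappa n)=-b(\kappa)$. Thus, at multiples of $n$, part 1 is sharp and part 2 is sharp within a factor of two.
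\end{enumerate}
\end{theorem}
\begin{proof}
For $x\ge0$, direct integration gives
$$-x\log x=\int_0^\infty\big[\log(1+x/t)-x\log(1+1/t)\big]\,dt.$$
For $x$ in a bounded set the integrand is dominated by a fixed integrable function of $t$. We sum over the eigenvalues of $\rho(\theta)$ and use Fubini's theorem. Since $\Tr\rho(\theta)$ has degree at most $n$, for $k>n$ the coefficient $\hat S(k)$ is the integral over $t$ of the $k$th Fourier coefficient of $\log D_t(e^{i\theta})$.

The Laurent polynomial $D_t$ is positive on the unit circle, so its zeros are symmetric under $z\mapsto1/\bar z$. Hence $D_t(e^{i\theta})$ is a positive constant times $\prod_j|1-w_j(t)e^{-i\theta}|^2$. Expanding the logarithm gives
\begin{equation}\label{eq:coef}
\hat S(k)=-\frac1k\int_0^\infty\sum_j\overline{w_j(t)}^{\,k}\,dt\qquad(k>n).
\end{equation}
Part 1 follows from Lemma~\ref{lem:zeros} and the fact that $S$ is real.

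For part 2 let $P_u(\theta)=\sum_{j\in\mathbb Z}u^{|j|}e^{ij\theta}\ge0$ be the Poisson kernel. For $w=re^{i\varphi}$ with $r<1$, define
$$E_w(\theta)=-2\cos\big(N(\theta-\varphi)\big)\int_0^r\frac{u^{N-1}}{1+u^{2N}}\,P_u(\theta-\varphi)\,du.$$
Since $P_u$ has mean one, the mean of $|E_w|$ is at most $2r^N/N$. For $k\ge N$,
$$\hat E_w(k)=-e^{-ik\varphi}\int_0^r\frac{u^{N-1}(u^{k-N}+u^{k+N})}{1+u^{2N}}\,du=-\frac{\bar w^k}k.$$
By Lemma~\ref{lem:zeros}, the real function $E=\int_0^\infty\sum_jE_{w_j(t)}\,dt$ has mean absolute value at most $2m\,b(N/n)$. By \eqref{eq:coef}, it has the same Fourier coefficients as $S$ for $|k|\ge N$. So $S-E$ agrees almost everywhere with the required polynomial $T$.

For part 3, first consider the scalar $c(1-\cos\theta)$ with $c>0$. Here $D_t$ has a single zero $w\in(0,1)$ in the disc, determined by $t=\frac c2(1/w-2+w)$. Equation \eqref{eq:coef} and the integral in \eqref{eq:subst} give
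\begin{equation}\label{eq:scalar}
\hat S(k)=-c\,b(k)\qquad(k\ge2).
\end{equation}
Now take the diagonal density matrix with entries $\frac1\kappa\big(1-\cos(n\theta-2\pi a/\kappa)\big)$ for $a=0,\dots,\kappa-1$. By \eqref{eq:scalar}, each entry contributes $-b(\kappa)/\kappa$ at frequency $\kappa n$. Finally, the mean of $|S-T|$ is at least $|\hat S(N)|$ for every $T$ of degree less than $N$.
\end{proof}

The theorem does not require constant trace. We can therefore multiply the state by a window function, which removes the need for periodicity.

\begin{corollary}\label{cor:line}
Let $\sigma(\tau)$ be a continuous positive semidefinite matrix function on $\mathbb R$ with $\|\sigma(\tau)\|=O(\tau^{-2})$ at infinity. Suppose its Fourier transform vanishes outside $[-\Omega,\Omega]$, where $\Omega>0$. Then for $|\omega|>\Omega$,
$$\left|\int_{\mathbb R}S(\sigma(\tau))\,e^{-i\omega\tau}d\tau\right|\le b(|\omega|/\Omega)\int_{\mathbb R}\Tr\sigma(\tau)\,d\tau.$$
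\end{corollary}
\begin{proof}
Take $\omega>0$ and a large integer $k$. Put $L=2\pi k/\omega$ and $\sigma_L(\tau)=\sum_{j\in\mathbb Z}\sigma(\tau+jL)$. This function is continuous, positive semidefinite and $L$-periodic. Its Fourier coefficients are $1/L$ times samples of the Fourier transform of $\sigma$. It is therefore a trigonometric polynomial in $2\pi\tau/L$ of degree at most $n=\lfloor k\Omega/\omega\rfloor$, with mean trace $L^{-1}\int\Tr\sigma$. Since $k/n\ge\omega/\Omega$, Theorem~\ref{thm:main} gives
$$\left|\int_{-L/2}^{L/2}S(\sigma_L(\tau))\,e^{-i\omega\tau}d\tau\right|\le b(\omega/\Omega)\int_{\mathbb R}\Tr\sigma.$$
As $k\to\infty$ we have $\sigma_L\to\sigma$ pointwise. On $|\tau|\le L/2$ we have $\|\sigma_L(\tau)\|=O(1/(1+\tau^2))$ uniformly in $L\ge1$, and hence $|S(\sigma_L(\tau))|=O(\log(2+\tau^2)/(1+\tau^2))$. Dominated convergence completes the proof.
\end{proof}

\subsection{Bounds for the QIB Landscape}

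We use the windows $g_w(\tau)=\sinc^2(w\tau/2)$ for $w>0$, where $\sinc x=(\sin x)/x$. Each has integral $2\pi/w$, and its Fourier transform is supported in $[-w,w]$.

\begin{theorem}\label{thm:qib}
Let $\ell(\tau)=\cL(\alpha+\tau v)$, $W\ge W(v)$ and $w>0$. For every input state and every $|\omega|>W+w$,
\begin{equation}\label{eq:window}
\left|\frac w{2\pi}\int_{\mathbb R}g_w(\tau)\,\ell(\tau)\,e^{-i\omega\tau}d\tau\right|\le C_\beta\,b\!\left(\frac{|\omega|}{W+w}\right).
\end{equation}
If the eigenvalues of $H_j$ differ by integers and $W_j=n\ge1$, then $\cL$, as a function of $\alpha_j$, satisfies parts 1 and 2 of Theorem~\ref{thm:main} with $m$ replaced by $C_\beta$.
\end{theorem}
\begin{proof}
The last statement follows by applying Theorem~\ref{thm:main} to the three varying entropies in \eqref{eq:three}. For the first, note that $S(g\rho)=gS(\rho)-g\log g$ for a density matrix $\rho$ and a scalar $g\ge0$. The three coefficients in \eqref{eq:three} sum to zero, so the terms $g\log g$ cancel:
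$$g_w\ell=\text{const}\cdot g_w+(2\beta-1)S(g_w\rho_{\tX})-\beta S(g_w\rho_{R\tX})+(1-\beta)S(g_w\rho_{\tX Y}).$$
The first term has no component at frequency $\omega$. By Lemma~\ref{lem:band}, Corollary~\ref{cor:line} applies to the other three with $\Omega=W+w$.
\end{proof}

Letting $w\to0$ bounds the time-averaged amplitude of $\ell$ at any frequency $|\omega|>W>0$ by $C_\beta b(|\omega|/W)$. For a single entropy the term $g_w\log g_w$ does not cancel, but Corollary~\ref{cor:line} bounds its contribution by $b(|\omega|/w)$, which tends to zero. Hence, under any Hamiltonian of spectral width $W$, the entropy of any subsystem has amplitude at most $b(|\omega|/W)$ at each frequency $|\omega|>W$.

Our lower bounds all come from a network with a single gate. Let $\mathsf X$ and $\mathsf Z$ be Pauli matrices, and let $f(\theta)=h(\sin^2(\theta/2))$. By \eqref{eq:scalar},
\begin{equation}\label{eq:f}
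f(\theta)=\text{const}-2\sum_{k=2,4,6,\dots}b(k)\cos k\theta.
\end{equation}

\begin{lemma}\label{lem:examples}
Consider the network $e^{-i\theta H}$, where $H=\frac12\mathsf Z\otimes\mathsf Z$ acts on one qubit of $X_0$ and one qubit of $\tX$. Let the label be a classical bit.
\begin{enumerate}
\item There are two-qubit inputs with landscapes $\mathrm{const}+(1-\beta)f$ and $\mathrm{const}-\beta f$.
\item For $0<\beta<1$ there are six-qubit inputs, indexed by $\delta\ge0$, whose landscapes $\cL_\delta$ have the following properties. The landscape $\cL_0$ is constant. As $\delta\to0$, with $\theta$ uniform on $[0,2\pi]$,
$$\sup|\cL_\delta-\cL_0|=O(\delta^2),\qquad|\cL_\delta'(0)|=\Theta(\delta),\qquad\Var\cL_\delta=O(\delta^5),\qquad\mathbb E\,(\cL_\delta')^2=\Omega(\delta^3).$$
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:examples}. Part 1 and \eqref{eq:f} show that the constant $C_\beta$ in Theorem~\ref{thm:qib} cannot be replaced by anything smaller than $C_\beta/2$.

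\section{Gradients of the QIB Objective}\label{sec:gradients}

The landscape need not have a bounded second derivative, as $f$ shows. The following lemma, proved in Appendix~\ref{app:local}, takes the place of Taylor's theorem.

\begin{lemma}\label{lem:local}
Let $\ell(\tau)=\cL(\alpha+\tau v)$ and $W\ge W(v)$ with $W>0$. If $0<W\delta\le1$, then
\begin{align}
\big|g_W(\delta)\big(\ell(\delta)-\ell(0)\big)-\delta\ell'(0)\big|&\le22\,W^2\delta^2\Big(\Delta+\log\frac e{W\delta}\Big),\label{eq:taylor}\\
\Big|g_W(\delta)\,\frac{\ell(\delta)-\ell(-\delta)}{2\delta}-\ell'(0)\Big|&\le50\,W^2\delta+22\,\Delta W^3\delta^2.\label{eq:central}
\end{align}
\end{lemma}

Reference~\cite{cw} suggests high-order divided differences as a natural route to the gradient. Without a spectral assumption, raising the order cannot improve the worst-case rate.

\begin{theorem}\label{thm:values}
Suppose that values of $\cL$ are available with additive error at most $\eta$, where $0<\eta\le\Delta^{-2}$. Then two values determine $\partial\cL/\partial\alpha_j$ within $73\,W_j\sqrt\eta$.

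Conversely, for $0<\beta<1$ there is $c_\beta>0$ such that the following holds for all small $\eta$. Any procedure that learns about the landscape only through such values, however many it requests, has worst-case error at least $c_\beta\sqrt\eta$ on six-qubit networks with $W_j=1$.
\end{theorem}
\begin{proof}
We may assume $W_j>0$. Use the estimator in \eqref{eq:central} with $W=W_j$ and $\delta=\sqrt\eta/W_j$. Its bias is at most $72\,W_j\sqrt\eta$, and the errors in the two values contribute at most $\eta/\delta=W_j\sqrt\eta$.

For the converse, take $\delta$ to be a sufficiently small constant multiple of $\sqrt\eta$ in Lemma~\ref{lem:examples}, so that $\sup|\cL_\delta-\cL_0|\le\eta$. The constant $\cL_0$ is then a valid answer to every query for both landscapes. Their derivatives at zero differ by $\Theta(\sqrt\eta)$.
\end{proof}

We next bound the number of gradient steps. This consequence does not need the sharp constant in Theorem~\ref{thm:main}.

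\begin{theorem}\label{thm:descent}
Let $\Lambda=(\sum_jW_j^2)^{1/2}$, $0<\epsilon\le\Lambda$, $K=\Delta+\log(\Lambda/\epsilon)$ and $\delta=\epsilon/(800\Lambda^2K)$. At each iterate obtain a vector $G$ with $\|G-\nabla\cL\|_2\le\epsilon/4$. Stop if $\|G\|_2\le3\epsilon/4$, and otherwise replace $\alpha$ by $\alpha-\delta G/\|G\|_2$. For every input state and starting point, this procedure stops at a point with $\|\nabla\cL\|_2\le\epsilon$ after at most
$$3200\,\Delta K\Lambda^2/\epsilon^2$$
steps.
\end{theorem}
\begin{proof}
The gradient bound at the final point follows from the stopping rule. Suppose a step is taken, and let $v=-G/\|G\|_2$. Then $W(v)\le\Lambda$ by the Cauchy--Schwarz inequality, and $\ell'(0)\le-\|G\|_2+\epsilon/4\le-\epsilon/2$. Since $K\ge1$,
$$\Delta+\log\frac e{\Lambda\delta}=K+1+\log K+\log800\le(2+\log800)K\le9K.$$
The right side of \eqref{eq:taylor} with $W=\Lambda$ is therefore at most $198\Lambda^2K\delta^2\le\delta\epsilon/4$. Hence $g_\Lambda(\delta)(\ell(\delta)-\ell(0))\le-\delta\epsilon/4$. As $0<g_\Lambda(\delta)\le1$, the step lowers $\cL$ by at least $\delta\epsilon/4$. The total decrease is at most $\Delta$, so there are at most $4\Delta/(\delta\epsilon)$ steps.
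\end{proof}

For $p$ Pauli rotations and $q$ output qubits, this is $O\big(pq\,(q+\log(p/\epsilon))/\epsilon^2\big)$ steps. By Theorem~\ref{thm:values}, each step needs $2p$ values of $\cL$ to inverse polynomial accuracy. Training to stationarity therefore reduces in polynomial time to evaluating the objective.

\subsection{Barren Plateaus}

Reference~\cite{cw} asks whether the QIB landscape has barren plateaus, meaning exponentially small gradients at random parameters~\cite{mcclean}. For expectation values, concentration of the loss implies a barren plateau through the parameter-shift rule~\cite{arrasmith}. For a general function the implication fails, because small overtones can carry large derivatives. Theorem~\ref{thm:qib} restores it, with a different exponent.

\begin{theorem}\label{thm:plateau}
Suppose each $H_j$ has eigenvalues $\pm\frac12$. Let $\alpha$ be uniform on $[0,2\pi]^p$ and let $\mathcal V=\Var\cL$. Then for every $j$,
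$$\mathbb E\Big(\frac{\partial\cL}{\partial\alpha_j}\Big)^2\le9\max\big(\mathcal V,\mathcal V^{3/5}\big).$$
For each $0<\beta<1$ the exponent $3/5$ cannot be increased, even on six qubits and with a larger constant.
\end{theorem}
\begin{proof}
Let $\hat\ell(k)$ be the Fourier coefficients in $\alpha_j$, which depend on the other parameters. We have $\sum_{k\ne0}\mathbb E|\hat\ell(k)|^2\le\mathcal V$. Theorem~\ref{thm:qib} with $n=1$ gives $|\hat\ell(k)|\le8/(3|k|^3)$ for $|k|\ge2$. For every integer $N\ge1$, Parseval's identity then yields
$$\mathbb E\Big(\frac{\partial\cL}{\partial\alpha_j}\Big)^2=\sum_kk^2\,\mathbb E|\hat\ell(k)|^2\le N^2\mathcal V+\frac{128}9\sum_{k>N}k^{-4}\le N^2\mathcal V+\frac5{N^3}.$$
The case $\mathcal V=0$ is trivial. For $0<\mathcal V\le1$ take $N=\lceil\mathcal V^{-1/5}\rceil\le2\mathcal V^{-1/5}$, and for $\mathcal V>1$ take $N=1$. The landscapes $\cL_\delta$ of Lemma~\ref{lem:examples} have variance $O(\delta^5)$ and mean squared derivative $\Omega(\delta^3)$, which proves optimality.
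\end{proof}

In the other direction, the Poincar\'e inequality on the torus gives $\mathcal V\le\sum_j\mathbb E(\partial\cL/\partial\alpha_j)^2$ for any $C^1$ periodic function. With polynomially many parameters, the QIB landscape thus has a barren plateau exactly when its values concentrate exponentially.

For example, suppose the unitaries $U(\alpha)$ form a $2$-design. Put $\tilde\rho=\rho_R^{-1/4}\rho_{R\tX}\rho_R^{-1/4}$. Bounding relative entropy by the sandwiched R\'enyi $2$-divergence gives $I(R;\tX)\le\log(\dim\tX\,\Tr\tilde\rho^2)$. The standard decoupling calculation~\cite{dupuis} gives
$$\mathbb E\Tr\tilde\rho^2\le\frac1{\dim\tX}+\frac{\operatorname{rank}\rho_X}{\dim X_0}.$$
Data processing gives $|\cL|\le I(R;\tX)\le\Delta$. Hence $\mathcal V\le\Delta\operatorname{rank}(\rho_X)\dim\tX/\dim X_0$. A narrow bottleneck trained on polynomially many pure states with such a network therefore has a barren plateau.

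\subsection{R\'enyi Approximations to the QIB Objective}

Reference~\cite{cw} also considers replacing $I(R;\tX)$ by the R\'enyi divergence $D_2=\log\Tr[\rho_{R\tX}^2(\rho_R\otimes\rho_{\tX})^{-1}]$. Although this removes the matrix logarithm, it destroys the regularity proved above.

To see this, let $X_0$ consist of a maximally mixed qubit $1$ and a qubit $2$ in the state $|0\rangle$. Let $\tX$ be a qubit $3$ in the state $|0\rangle$. Take $H_1=\frac12\mathsf Z_1\mathsf X_3$ and $H_2=\frac12\mathsf X_2\mathsf X_3$. After the network, $R$ is a uniform classical bit. Conditioned on that bit, $\tX$ has Bloch vector $\cos\alpha_2\,(0,\pm\sin\alpha_1,\cos\alpha_1)$. For $0<\alpha_2<\pi/2$ this gives
\begin{equation}
D_2=\log\left(2-\frac{\sin^2\alpha_2}{1-\cos^2\alpha_1\cos^2\alpha_2}\right).
\end{equation}
This vanishes at $\alpha_1=0$, whereas at $\alpha_1=\alpha_2$ it tends to $\log(3/2)$ as $\alpha_2\to0$. The R\'enyi landscape is therefore not uniformly continuous, even on three qubits.

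\section{Conclusion}\label{sec:conclusion}

The entropy of a band-limited family of states has overtones that decay cubically, with a sharp constant that is the same in every dimension. Small eigenvalues therefore cannot make the QIB landscape arbitrarily rough. This fixes the accuracy with which values determine gradients, bounds the number of descent steps, and gives the optimal exponent relating concentration to barren plateaus.

We have not removed the cost of evaluating the objective. The algorithms of~\cite{cw} still need their spectral assumption for that task, and estimating entropy differences of general circuit outputs is complete for quantum statistical zero knowledge~\cite{benaroya}. Theorem~\ref{thm:descent} also says nothing about the quality of the stationary point that is found.

Two constants remain undetermined. We do not know the best bound in Theorem~\ref{thm:main} when $k/n$ is not an integer. For the QIB objective our constant is within a factor of two of the best one. Closing that gap requires understanding how the three entropies in \eqref{eq:three} constrain one another along a common trajectory.

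\appendix

\section{Proof of Lemma~\ref{lem:examples}}\label{app:examples}

\begin{proof}
Since $R$ purifies $X$, we have $S(\rho_{R\tX})=S(\rho_{X_0})$, where $\rho_{X_0}$ is the discarded state after the gate. If one of the two qubits is maximally mixed, the gate rotates the other about the $z$ axis by $\pm\theta$ with equal probability. The states $|\pm\rangle$ then acquire entropy $f(\theta)$, and the first qubit stays maximally mixed.

For the first input, let $X_0$ be maximally mixed, and let $\tX$ be $|+\rangle$ or $|-\rangle$ according to a uniform label. Then $\rho_X$ is maximally mixed, so $S(\rho_{\tX})$ and $S(\rho_{X_0})$ are constant. Also $S(\rho_{\tX Y})=\log2+f(\theta)$. By \eqref{eq:three} the landscape is $\text{const}+(1-\beta)f$.

For the second input, let $X_0$ be $|+\rangle$, let $\tX$ be maximally mixed, and fix the label. Only $S(\rho_{X_0})=f(\theta)$ varies, so the landscape is $\text{const}-\beta f$. This proves part 1.

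Conjugating either input by $e^{-i\varphi H}$ replaces $f(\theta)$ by $f(\theta+\varphi)$. For part 2 we mix four such inputs:
\begin{itemize}
\item the first input with shifts $3\delta$ and $\delta$, with probabilities $\beta/4$ and $3\beta/4$;
\item the second input with shifts $2\delta$ and $0$, with probabilities $3(1-\beta)/4$ and $(1-\beta)/4$.
\end{itemize}
We record the choice classically in two further qubits of $X_0$, and again in two further qubits of $\tX$. Each of $S(\rho_{\tX})$, $S(\rho_{X_0})$ and $S(\rho_{\tX Y})$ is then the entropy of the choice plus the average of its values on the four branches. Neither $S(\rho_R)$ nor $S(\rho_Y)$ depends on $\delta$. Hence $\cL_0$ is constant and
$$\cL_\delta(\theta)-\cL_0=\frac{\beta(1-\beta)}4\big[f(\theta+3\delta)-3f(\theta+2\delta)+3f(\theta+\delta)-f(\theta)\big].$$

By \eqref{eq:f}, the Fourier coefficient of this difference at an even $k\ne0$ has modulus $\frac14\beta(1-\beta)|e^{ik\delta}-1|^3\,b(|k|)$. All other coefficients vanish. This modulus is $\Theta(\delta^3)$ for $|k|\le1/\delta$, and $O(|k|^{-3})$ for $|k|>1/\delta$. Summing the moduli gives $O(\delta^2)$. Summing their squares gives $O(\delta^5)$. Summing their squares with weight $k^2$ over $|k|\le1/\delta$ gives $\Omega(\delta^3)$.

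Finally, $f'(0)=0$, and for small $\theta>0$,
$$f'(\theta)=\sin\theta\,\log\cot(\theta/2)=\theta\log(2/\theta)+o(\theta).$$
Therefore $f'(3\delta)-3f'(2\delta)+3f'(\delta)-f'(0)=3\delta\log(4/3)+o(\delta)$, which gives $|\cL_\delta'(0)|=\Theta(\delta)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

\begin{proof}
By rescaling $\tau$ we may take $W=1$. Let $F=g_1\cdot(\ell-\ell(0))$, so that $F(0)=0$ and $F'(0)=\ell'(0)$. Put $a(\omega)=\frac1{2\pi}\int F(\tau)e^{-i\omega\tau}d\tau$. Since $|\ell-\ell(0)|\le\Delta$ and $\int g_1=2\pi$, we have $|a(\omega)|\le\Delta$ for all $\omega$. For $|\omega|\ge4$, equation \eqref{eq:window} with $w=1$ gives
$$|a(\omega)|\le2\,b(|\omega|/2)\le\frac{64}{3|\omega|^3}.$$
Thus $F(\tau)=\int a(\omega)e^{i\omega\tau}d\omega$, and this integral may be differentiated once.

Using $|e^{ix}-1-ix|\le\min(x^2/2,\,2|x|)$, we find
\begin{align*}
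|F(\delta)-\delta F'(0)|&\le2\left[\Delta\int_0^4\frac{\omega^2\delta^2}2\,d\omega+\frac{64}3\int_4^{4/\delta}\frac{\delta^2}{2\omega}\,d\omega+\frac{64}3\int_{4/\delta}^\infty\frac{2\delta}{\omega^2}\,d\omega\right]\\
&=\frac{64}3\,\delta^2\Big(\Delta+\log\frac e\delta\Big).
\end{align*}
This proves \eqref{eq:taylor}. Using $|\sin x-x|\le\min(|x|^3/6,\,2|x|)$, we find
\begin{align*}
\left|\frac{F(\delta)-F(-\delta)}{2\delta}-F'(0)\right|&\le2\left[\Delta\int_0^4\frac{\omega^3\delta^2}6\,d\omega+\frac{64}3\int_4^{4/\delta}\frac{\delta^2}6\,d\omega+\frac{64}3\int_{4/\delta}^\infty\frac2{\omega^2}\,d\omega\right]\\
&\le\frac{64}3\,\Delta\delta^2+\frac{448}9\,\delta.
\end{align*}
Since $g_1$ is even, this proves \eqref{eq:central}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{tishby} N.~Tishby, F.~C. Pereira, and W.~Bialek. The information bottleneck method. arXiv:physics/0004057, 2000.

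\bibitem{grimsmo} A.~L. Grimsmo and S.~Still. Quantum predictive filtering. \emph{Phys. Rev. A}, 94:012338, 2016.

\bibitem{salek} S.~Salek, D.~Cadamuro, P.~Kammerlander, and K.~Wiesner. Quantum rate-distortion coding of relevant information. \emph{IEEE Trans. Inf. Theory}, 65:2603--2613, 2019.

\bibitem{datta} N.~Datta, C.~Hirche, and A.~Winter. Convexity and operational interpretation of the quantum information bottleneck function. arXiv:1810.03644, 2018.

\bibitem{cw} A.~B. \c{C}atl\i{} and N.~Wiebe. Training quantum neural networks using the Quantum Information Bottleneck method. arXiv:2212.02600, 2022.

\bibitem{bruno} R.~Bruno and U.~Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026.

\bibitem{wolff} L.~H. Wolff, M.~Christandl, B.~Durhuus, C.~Hirche, and A.~Winter. Incompressible quantum information. arXiv:2611.28361, 2026.

\bibitem{mitarai} K.~Mitarai, M.~Negoro, M.~Kitagawa, and K.~Fujii. Quantum circuit learning. \emph{Phys. Rev. A}, 98:032309, 2018.

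\bibitem{wierichs} D.~Wierichs, J.~Izaac, C.~Wang, and C.~Y.-Y. Lin. General parameter-shift rules for quantum gradients. \emph{Quantum}, 6:677, 2022.

\bibitem{arrasmith} A.~Arrasmith, Z.~Holmes, M.~Cerezo, and P.~J. Coles. Equivalence of quantum barren plateaus to cost concentration and narrow gorges. arXiv:2104.05868, 2021.

\bibitem{winter} A.~Winter. Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints. \emph{Commun. Math. Phys.}, 347:291--313, 2016.

\bibitem{bravyi} S.~Bravyi. Upper bounds on entangling rates of bipartite Hamiltonians. \emph{Phys. Rev. A}, 76:052319, 2007.

\bibitem{vanacoleyen} K.~Van Acoleyen, M.~Mari\"en, and F.~Verstraete. Entanglement rates and area laws. \emph{Phys. Rev. Lett.}, 111:170501, 2013.

\bibitem{thanasilp} S.~Thanasilp, S.~Wang, N.~A. Nghiem, P.~J. Coles, and M.~Cerezo. Subtleties in the trainability of quantum machine learning models. arXiv:2110.14753, 2021.

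\bibitem{heinavaara} O.~Hein\"avaara. Tracial joint spectral measures. arXiv:2310.03227, 2023.

\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{rosenblum} M.~Rosenblum. Vectorial Toeplitz operators and the Fej\'er--Riesz theorem. \emph{J. Math. Anal. Appl.}, 23:139--147, 1968.

\bibitem{nagy} B.~Sz.-Nagy. \"Uber gewisse Extremalfragen bei transformierten trigonometrischen Entwicklungen I. \emph{Ber. Math.-Phys. Kl. S\"achs. Akad. Wiss. Leipzig}, 90:103--134, 1938.

\bibitem{mcclean} J.~R. McClean, S.~Boixo, V.~N. Smelyanskiy, R.~Babbush, and H.~Neven. Barren plateaus in quantum neural network training landscapes. \emph{Nat. Commun.}, 9:4812, 2018.

\bibitem{dupuis} F.~Dupuis, M.~Berta, J.~Wullschleger, and R.~Renner. One-shot decoupling. \emph{Commun. Math. Phys.}, 328:251--284, 2014.

\bibitem{benaroya} A.~Ben-Aroya, O.~Schwartz, and A.~Ta-Shma. Quantum expanders: motivation and constructions. \emph{Theory of Computing}, 6:47--79, 2010.

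\end{thebibliography}
\end{document}
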